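# Maximum likelihood fits of shifted inverse stereographic normal distributions locate the antimode

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifted inverse stereographic normal distributions are a tractable model for angular data and are fitted by maximum likelihood. We ask what this fit converges to when the data have a positive density, such as a von Mises density. Every member of the family is then at infinite Kullback-Leibler divergence, so the theory of misspecified models gives no answer. We prove that the center of a unimodal fit converges, in each coordinate, to the point opposite the *minimum* of the marginal density. At a nondegenerate minimum it is asymptotically normal, with an error of order $(\log N)^{-1/2}$ for $N$ observations. Without the unimodality constraint, the fitted distribution collapses to a point mass. In two or more dimensions, a fit with two components minimizes a sum of bivariate marginal densities, and three components are necessary and sufficient for a finite divergence.

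## 1 Introduction

Wind directions and the torsion angles of molecules take values on the hypertorus $\mathbb T_n=(\mathbb R/2\pi\mathbb Z)^n$. Selvitella (2019) proposed modelling such data by inverse stereographic projections of normal distributions. If the pole of the projection is fixed, estimation reduces to the Gaussian case (see Gottard & Panzera (2021)). The article [SISND] centers the normal distribution and lets the pole vary. It characterizes the unimodal members of the resulting family of *shifted inverse stereographic normal densities* (SISND) and fits mixtures of them by maximum likelihood.

A SISND vanishes to infinite order wherever one angle meets its pole. The von Mises, wrapped normal and wrapped Cauchy densities are positive everywhere. In this work we determine what maximum likelihood estimates when the data come from a positive density.

The usual answer is the model closest in Kullback-Leibler divergence (White (1982)). Here that divergence is infinite for every single SISND, and the likelihood is dominated by the observations near the pole. For $m$ unimodal components in dimension $n\ge2$ we find three regimes.

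| Components | Negative log-likelihood | The fit asymptotically minimizes |
|---|---|---|
| $m=1$ | order $N^2/\log N$ | each univariate marginal density at the pole |
| $m=2$ | order $N\log N$ | a sum of bivariate marginal densities at the poles |
| $m\ge3$ | $O(N)$ | the Kullback-Leibler divergence |

For one component we obtain the full asymptotic law, with and without the unimodality constraint.

The closest earlier results concern other statistics. Hotz & Huckemann (2015) showed that the density at the antipode can slow the convergence of intrinsic means on the circle. Deheuvels (1984) and Barbe (1992) related the largest spacing of a sample to the minimum of its density. Our problem leads instead to the minimum of an inverse square potential generated by the sample. Such minima have been studied for optimally placed points (Ambrus et al. (2013), Hardin et al. (2013)). To treat random points we combine Rice's formula and the block method (see Leadbetter et al. (1983)) with exponential tilting, used for heavy-tailed Poisson potentials by Fukushima (2011).

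Section 2 states the results, section 3 applies them to standard targets, and section 4 concludes. The proofs are in the appendices.

## 2 Methods

### 2.1 The density and its pole

We parametrize a SISND with center $\mu$ by its *pole* $\theta$, where $\theta_i=\mu_i+\pi$. For $\alpha\in\mathbb T_n$ put
$$x_i=\tan\frac{\alpha_i-\mu_i}{2}=-\cot\frac{\alpha_i-\theta_i}{2}.$$
For positive definite $\Sigma$ the density is
$$f_{\Sigma,\theta}(\alpha)=(8\pi)^{-n/2}\det(\Sigma)^{-1/2}\prod_{i=1}^n(1+x_i^2)\;e^{-\frac12x^T\Sigma^{-1}x},\tag{1}$$
extended by zero where some $\alpha_i=\theta_i$. The unimodality constraint of [SISND] is $\Sigma\preceq\frac12I_n$.

Throughout, $n$ is fixed and $\alpha^1,\dots,\alpha^N$ are independent samples from a **strictly positive Lipschitz density** $p$ on $\mathbb T_n$. Its univariate and bivariate marginals are $p_i$ and $p_{il}$. A hat denotes any measurable choice of a global maximizer of the likelihood. Limits are taken as $N\to\infty$.

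### 2.2 Fitting one component

**Definition 1 (Antimode law).** *Let $q_1,\dots,q_n$ be positive Lipschitz functions on the circle. Let $\nu_{i,N}$ be the probability measure with density proportional to*
$$p_i(t)\,q_i(t)^{-2\log N}.$$
*An estimator $\hat\theta$ follows the antimode law of $(q_1,\dots,q_n)$ if*
$$\sup_{\text{arcs }A_1,\dots,A_n}\Big|P(\hat\theta\in A_1\times\dots\times A_n)-\prod_{i=1}^n\nu_{i,N}(A_i)\Big|\longrightarrow0 .$$

The coordinates of such an estimator are asymptotically independent, whatever the dependence in the data.

**Theorem 1.** *Maximize the likelihood over $\theta\in\mathbb T_n$ and $0\prec\Sigma\preceq\frac12I_n$. With probability tending to one, a maximizer exists and $\hat\Sigma=\frac12I_n$ exactly. The pole $\hat\theta$ follows the antimode law of $(p_1,\dots,p_n)$.*

Removing the constraint changes the function whose minimum is found.

**Theorem 2.** *Maximize the likelihood over $\theta\in\mathbb T_n$ and all $\Sigma\succ0$. With probability tending to one, a maximizer exists. The pole $\hat\theta$ follows the antimode law of $(p_1w_1,\dots,p_nw_n)$, where*
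$$w_i(t)=\exp\int_{-\pi}^{\pi}\log\big(\sin^2(a/2)\big)\,p_i(t+a)\,da.\tag{2}$$
*Moreover,*
$$\hat\Sigma=\frac{4\pi N}{\log N}\Big(\operatorname{Diag}\big(p_1(\hat\theta_1)^2,\dots,p_n(\hat\theta_n)^2\big)+o_P(1)\Big).$$

*Proof of Theorems 1 and 2.* See Appendix C. $\square$

In Theorem 2 every fitted variance diverges. The fitted distribution therefore puts mass $1-o_P(1)$ within any fixed distance of its own pole.

**Corollary 1.** *Let $q_i=p_i$ in Theorem 1, or $q_i=p_iw_i$ in Theorem 2. If each $q_i$ has a unique minimizer $\theta_i^*$, then $\hat\theta\to\theta^*$ in probability. If also $q_i$ is $C^2$ near $\theta_i^*$ and $c_i:=(\log q_i)''(\theta_i^*)>0$, then*
$$\sqrt{\log N}\,(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N\Big(0,\operatorname{Diag}\Big(\frac1{2c_1},\dots,\frac1{2c_n}\Big)\Big).$$

*Proof.* Apply Laplace's method to $\nu_{i,N}$. $\square$

### 2.3 Fitting mixtures

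Fix $\varepsilon_0\in(0,\frac12]$. Let $\Theta_m$ be the compact parameter space of mixtures $f_\eta$ of $m$ SISND, with arbitrary weights and poles and with $\varepsilon_0I_n\preceq\Sigma_k\preceq\frac12I_n$. The lower bound keeps the likelihood bounded, as for Gaussian mixtures.

**Theorem 3.**

*(i) There is $\eta\in\Theta_m$ with $D_{KL}(p\|f_\eta)<\infty$ if and only if $m\ge\min(3,n+1)$. In that case the distance from $\hat\eta$ to the set of minimizers of the divergence tends to zero in probability.*

*(ii) Let $m=2\le n$, and define*
$$\Phi(\theta,\theta')=\sum_{i\ne l}p_{il}(\theta_i,\theta'_l),$$
*where the sum is over ordered pairs. Then, in probability, both fitted covariance matrices converge to $\frac12I_n$, the fitted poles satisfy $\Phi(\hat\theta,\hat\theta')\to\min\Phi$, and*
$$-\frac1{N\log N}\sum_{j=1}^N\log f_{\hat\eta}(\alpha^j)\longrightarrow16\min\Phi .$$

*Proof.* See Appendix C. $\square$

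## 3 Examples

### 3.1 The von Mises distribution and the Sine model

For von Mises data with mean direction $\mu$ and concentration $\kappa>0$, the antimode is $\mu+\pi$. The unimodal fit is thus consistent for $\mu$, but
$$\sqrt{\log N}\,(\hat\mu-\mu)\xrightarrow{d}\mathcal N\big(0,1/(2\kappa)\big).$$
Halving the asymptotic error requires raising the sample size to the fourth power.

For the Sine model considered in [SISND], the first marginal at $\mu_1+a$ is proportional to $e^{\kappa_1\cos a}I_0\big((\kappa_2^2+\lambda^2\sin^2a)^{1/2}\big)$. Its unique minimum is at $a=\pi$, with
$$c_1=\kappa_1+\frac{\lambda^2I_1(\kappa_2)}{\kappa_2I_0(\kappa_2)},$$
where $I_0,I_1$ are modified Bessel functions. The values used there, $(\kappa_1,\kappa_2,\lambda)=(0.8,1.5,2.5)$, give $c_1\approx3.28$. For a single unimodal component and $N=10^6$, the normal approximation to $\hat\mu_1$ still has a standard deviation of about $6^\circ$.

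### 3.2 A small dip in the density

Let $n=1$ and choose any point $\theta_0$. Lower $p$ on a short arc so that $\theta_0$ becomes its unique minimizer, and renormalize. This can be done with an arbitrarily small change in total variation. By Corollary 1 the center of the unimodal fit then converges to $\theta_0+\pi$. In particular, it can converge to the point opposite the bulk of the data.

### 3.3 The wrapped Cauchy distribution

Let $p(t)=(1-|\zeta|^2)/(2\pi|e^{\mathrm it}-\zeta|^2)$ with $|\zeta|<1$. The Poisson integral formula gives $w(t)=|e^{\mathrm it}-\zeta|^2/4$, so $pw$ is constant. By Theorem 2 the unconstrained pole converges in distribution to $p$ itself. It is asymptotically as variable as a single observation.

## 4 Conclusion

On positive targets, the likelihood of one or two SISND components is governed by the regions of lowest marginal density. The unimodality constraint prevents a single component from collapsing, but forces its covariance to $\frac12I_n$. Three components restore the usual Kullback-Leibler interpretation.

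These results concern global maximizers in fixed dimension. They do not describe local maxima reached by gradient descent, and the rates of convergence for mixtures remain open.

## Appendix A Notation

We write $L=\log N$ and $\delta=L^{-2/3}$, and "whp" means with probability tending to one. The positive constants $c,C$ do not depend on $N$ or on the fitted parameters. The distance on the circle is $d\in[0,\pi]$, and we use
$$4d^{-2}-1\le\cot^2(d/2)\le4d^{-2}.\tag{3}$$
With $x^j$ the stereographic coordinates of $\alpha^j$ for the pole $\theta$, let
$$S(\theta)=\sum_jx^j(x^j)^T,\qquad J_i(\theta_i)=\sum_j\log\big(1+(x^j_i)^2\big).$$
The entry $S_{ii}$ depends only on $\theta_i$. Up to a constant, the log-likelihood of one component is
$$\sum_iJ_i-\tfrac N2\log\det\Sigma-\tfrac12\operatorname{tr}(\Sigma^{-1}S).\tag{4}$$
Poles sharing a coordinate with an observation have likelihood zero and are excluded from statements about the matrix $S$.

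## Appendix B Lemmas

**Lemma 1.** *Let $\Xi$ be a unit rate Poisson process on $\mathbb R$, and let $R(z)=\sqrt{3/(2\pi)}\,e^{-z}/z$. As $z\to\infty$, uniformly in $z^2\le T\le z^5$ and $\ell\ge z^{5/2}$,*
$$P\Big(\min_{t\in[0,T]}\sum_{\xi\in\Xi\cap[-\ell,T+\ell]}(t-\xi)^{-2}<\frac\pi z\Big)=(1+o(1))\,T\,R(z).$$

*Proof.* We first treat the full sum $Y(t)=\sum_{\xi\in\Xi}(t-\xi)^{-2}$, for $z^{3/2}\le T\le z^6$. Put $s=\pi/z$ and $r=z/\sqrt\pi$, so that $r^2s=z$ and
$$E\,e^{-r^2Y(0)}=\exp\Big(-r\int_{\mathbb R}(1-e^{-1/u^2})\,du\Big)=e^{-2z}.\tag{5}$$

*Step 1: Rice's formula.* On each gap $G$ of $\Xi$, the derivative $Y'$ increases strictly from $-\infty$ to $\infty$. Call the unique minimizer in $G$ *low* if $Y<s$ there. The set $Y'(G\cap\{Y<s\})$ is an open interval containing $0$ if the minimizer is low, and is empty otherwise. Hence
$$\frac1{2\varepsilon}\int_GY''\,\mathbf 1\{Y<s,\ |Y'|<\varepsilon\}\,dt$$
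increases to the indicator of a low minimizer as $\varepsilon\downarrow0$. By stationarity and monotone convergence, the low minimizers have intensity
$$\rho=\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}E\big[Y''(0)\,\mathbf 1\{Y(0)<s,\ |Y'(0)|<\varepsilon\}\big].\tag{6}$$

*Step 2: tilting.* Under $dQ=e^{2z-r^2Y(0)}dP$, the points $u=\xi/r$ form a Poisson process of intensity $re^{-1/u^2}du$. Thus
$$\big(r^2Y(0),\,r^3Y'(0)\big)=\sum_u(u^{-2},2u^{-3})$$
is the value at time $r$ of a fixed Lévy process. Since $\int_{\mathbb R} u^{-2k}e^{-1/u^2}du=\Gamma(k-\frac12)$, it has mean $(z,0)$ and covariance $\operatorname{Diag}(z/2,3z)$.

The characteristic function $\chi$ at time one is integrable. Indeed, for $M=|a|^{1/2}+|b|^{1/3}\ge1$,
$$-\log|\chi(a,b)|\ge e^{-1}\int_M^{2M}\big(1-\cos(au^{-2}+2bu^{-3})\big)du\ge cM,$$
by the substitution $u=Mv$ and compactness of $\{|a|^{1/2}+|b|^{1/3}=1\}$. For a Lévy process with integrable characteristic function and finite nonsingular covariance, the classical local limit theorem gives uniform convergence of the standardized densities to the normal density. Our vector therefore has a continuous density $h\le C/z$, and $z\,h(z+a,b)\to1/(\pi\sqrt6)$ for fixed $a,b$.

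Insert $r^4Y''(0)=6\sum u^{-4}$ into (6) and apply the Mecke formula under $Q$. Dominated convergence gives
$$\rho=6e^{-z}\int_{\mathbb R}u^{-4}e^{-1/u^2}\int_0^\infty e^{-v}\,h(z-v-u^{-2},-2u^{-3})\,dv\,du\sim\frac{3\sqrt\pi\,e^{-z}}{\pi\sqrt6\,z}=R(z).$$

*Step 3: two low minimizers are unlikely.* Let $X$ count the low minimizers in $[0,T]$. Each is at distance more than $\sqrt{z/\pi}$ from $\Xi$. Hence $X\le T+1$, and rounding a low minimizer to the grid $z^{-1}\mathbb Z$ gives a point with $r^2Y\le z+1$. If $X\ge2$, one of the following occurs.

(a) A grid point with $r^2Y\le z+1$ has a point of $\Xi$ within distance $2z^{3/4}$. By the Mecke formula, Markov's inequality and (5), for a given grid point this has probability at most
$$4z^{3/4}\exp\big(z+1-2z-\sqrt z/(4\pi)\big).$$

(b) Two grid points $t_1,t_2$ at distance $ry\ge z^{3/4}$ both have $r^2Y\le z+1$. With $\psi(u)=e^{-1/(2u^2)}$,
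$$-\log E\,e^{-r^2(Y(t_1)+Y(t_2))/2}=r\int\big(1-\psi(u)\psi(u+y)\big)du=2z+\frac r2\int\big(\psi(u+y)-\psi(u)\big)^2du.$$
Restricting the last integral to $[1,2]$ bounds it below by $c\min(y,1)^2$. So for a given pair, (b) has probability at most $\exp(1-z-c\sqrt z)$.

There are polynomially many grid points, so
$$0\le EX-P(X\ge1)\le T\,P(X\ge2)=o(TR(z)).$$
The endpoints of $[0,T]$ contribute at most $2P(Y(0)<s)\le2e^{-z}=o(TR(z))$. Since $EX=T\rho$, we get $P(\min_{[0,T]}Y<s)\sim TR(z)$.

*Step 4: truncation.* Let $P_\ell$ be the probability in the lemma. On $[0,T]$ the omitted terms are bounded by the sum of $\operatorname{dist}(\xi,[0,T])^{-2}$ over the omitted points. This sum has mean $2/\ell$ and is independent of the retained points. Hence
$$P\big(\min\nolimits_{[0,T]} Y<s\big)\le P_\ell\le\frac{P\big(\min_{[0,T]} Y<s+z^{-9/4}\big)}{1-2z^{-1/4}}.$$
Since $s+z^{-9/4}=\pi/(z-o(1))$, the claim follows. $\square$

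**Lemma 2.** *Whp the following hold for all $i$ and all $l\neq i$.*

*(a) Each arc of length $L^3/N$ contains at most $CL^3$ of the $\alpha_i^j$. For all $t$ and all $b\ge L^3/N$, the sum of $d(\alpha_i^j,t)^{-2}$ over the $j$ with $d(\alpha_i^j,t)\ge b$ is at most $CN/b$.*

*(b) In coordinate $i$, the empirical frequency of every arc is within $N^{-1/3}$ of its probability.*

*(c) Each product of two arcs of length $2N^{-2/3}$ contains at most four of the pairs $(\alpha_i^j,\alpha_l^j)$.*

*Proof.* The first part of (a) follows from Chernoff's inequality and a union bound. Summing over consecutive arcs gives the second part. Part (b) is the Dvoretzky-Kiefer-Wolfowitz inequality. For (c), take $O(N^{4/3})$ squares of side $O(N^{-2/3})$ such that every product lies in one of them. Each square contains five or more pairs with probability $O(N^{-5/3})$. $\square$

**Lemma 3.** *Let $w_1,\dots,w_n$ be any positive Lipschitz functions, and let $q_i=p_iw_i$. Then*
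$$\min_t\,w_i(t)^2S_{ii}(t)=\frac{4\pi N^2(\min q_i)^2}{L+O_P(\log L)}.$$
*Any estimator whose coordinates attain these minima up to a factor $1+o_P(1/L)$ follows the antimode law of $(q_1,\dots,q_n)$.*

*Proof.* We omit the index $i$ while only one coordinate is involved. Put
$$g=\frac{q^2}{(\min q)^2},\qquad V=\frac{4\pi N^2(\min q)^2}{w^2S}=\frac{4\pi N^2p^2}{gS}.$$

*Step 1: the level.* Define $z_N$ by $N\int p\,R(z_Ng)=1$. Since $g$ is Lipschitz with minimum one, $\int p\,R(zg)$ lies between $cz^{-2}e^{-z}$ and $Cz^{-1}e^{-z}$ for large $z$. Thus $z_N=L+O(\log L)$. For fixed $y$, uniformly over arcs $A$,
$$M(A,y):=N\int_Ap\,R\big((z_N+y)g\big)=e^{-y}\nu_N(A)+o(1).\tag{7}$$
To see this, note that $M(\cdot,y)$ and $\nu_N$ both give mass $o(1)$ to $\{g>1+L^{-3/4}\}$. On the complement, $z_N(g-1)-L\log g=o(1)$. Their densities are therefore proportional there up to a factor $1+o(1)$, and the definition of $z_N$ fixes the constant.

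*Step 2: blocks.* Partition the circle into alternating short arcs of length $2L^3/N$ and long arcs with lengths in $[L^4/N,2L^4/N]$. For such an arc $I$ with midpoint $t_I$, let $I^+$ be its enlargement by $L^3/N$ on both sides. The enlarged long arcs have disjoint interiors. Define
$$E_I(y)=\Big\{\inf_{t\in I}\sum_{\alpha^j\in I^+}d(\alpha^j,t)^{-2}<\frac{\pi N^2p(t_I)^2}{(z_N+y)g(t_I)}\Big\}.$$
By (3) and Lemma 2(a), on $I$ the function $S$ differs from four times this sum by $O(N^2/L^3)$. Changing $y$ by a fixed $\varepsilon>0$ changes the threshold by at least $c\varepsilon N^2/L^2$. Hence whp, for all $I$,
$$E_I(y+\varepsilon)\subset\{\sup\nolimits_IV>z_N+y\}\subset E_I(y-\varepsilon).\tag{8}$$

Deleting observations preserves $E_I(y)$. Whp the sample can be coupled to lie between Poisson processes on $\mathbb T_n$ with intensities $(N\pm N^{2/3})p$. It suffices to obtain the same limits for these two processes.

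On $I^+$ their marginal intensities lie between $Np(t_I)(1\pm N^{-1/4})$. Monotonicity, rescaling and Lemma 1 give, uniformly in $I$,
$$P(E_I(y))=(1+o(1))\,M(I,y).$$
These probabilities tend to zero uniformly, and their sum over the short arcs is $O(1/L)$. We may thus discard all short arcs and any bounded number of long ones.

*Step 3: independence.* Take a fixed number $k$ of events $E_1,\dots,E_k$ belonging to distinct long arcs, in the same or in different coordinates. Each depends on a slab $\{\alpha:\alpha_i\in I^+\}$. The union $Z$ of the pairwise intersections of these slabs has intensity $O(L^8/N)$. So $Z$ contains no point with probability $P_0=1-o(1)$.

Let $E'_a$ be the event that $E_a$ holds after deleting the points in $Z$. Then $E_a\subset E'_a$, and the two events agree when $Z$ contains no point. The $E'_a$ and the process on $Z$ are mutually independent. It follows that
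$$P_0\prod_aP(E_a)\le P\Big(\bigcap_aE_a\Big)\le\prod_aP(E'_a)\le P_0^{-k}\prod_aP(E_a).\tag{9}$$

*Step 4: conclusion.* Take any sequences of arcs $A_i^1$, with complements $A_i^2$. Passing to a subsequence, assume $\nu_{i,N}(A_i^e)\to v_i^e$ for $e=1,2$. Given real numbers $y_i^e$, count the long arcs $I\subset A_i^e$ for which $E_I(y_i^e)$ occurs.

By (7) and (9), the joint factorial moments of these $2n$ counts converge to those of independent Poisson variables with means $v_i^e\exp(-y_i^e)$. By (8), the variables $\sup_{A_i^e}V_i-z_{i,N}$ therefore converge jointly in distribution to $G_i^e+\log v_i^e$. Here the $G_i^e$ are independent standard Gumbel variables and $\log0=-\infty$.

In particular $\max V_i=z_{i,N}+O_P(1)$, which is the first claim. An estimator as in the lemma has $V_i(\hat\theta_i)\ge\max V_i-o_P(1)$. Ties have probability zero in the limit, and
$$P\big(G_i^1+\log v_i^1>G_i^2+\log v_i^2\big)=v_i^1.$$
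Hence $P(\hat\theta\in\prod_iA_i^1)\to\prod_iv_i^1$. As the sequences of arcs were arbitrary, the convergence is uniform. $\square$

**Lemma 4.** *Let $S'(\theta)$ be obtained from $S(\theta)$ by omitting the observations with $d(\alpha_i^j,\theta_i)\le N^{-2/3}$ for two or more indices $i$. Let $D$ be the diagonal part of $S'$. Whp, for all $\theta$,*
$$D_{ii}\ge(1-\delta)\frac{4\pi N^2p_i(\theta_i)^2}{L},\qquad(1-N^{-1/7})D\preceq S'\preceq(1+N^{-1/7})D.$$

*Proof.* Let $b=L^{7/8}/N$ and $H(t)=\sum_j\max(d(\alpha_i^j,t),b)^{-2}$. For fixed $t$ put $a=Np_i(t)$ and $\lambda=L^2/(\pi a^2)$. Using $(1-v)^N\le e^{-Nv}$ and integrating only over distances up to $L^3/N$, we find
$$-\log E\,e^{-\lambda H(t)}\ge a\Big(1-\frac{CL^3}N\Big)\Big(2\sqrt{\pi\lambda}-2be^{-\lambda/b^2}-\frac{2\lambda N}{L^3}\Big)=2L-o(1).$$
Markov's inequality gives
$$P\big(H(t)\le(1-\delta/2)\pi a^2/L\big)\le N^{-1}e^{-\delta L/2+o(1)}.$$
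So whp this event fails at every point of a grid of $O(N)$ points with mesh at most $1/N$. Moving $t$ by at most $1/N$ changes $H$ and $a$ by factors $1+O(L^{-7/8})=1+o(\delta)$.

By Lemma 2(c), at most $2n^2$ observations are omitted. Thus (3) gives
$$D_{ii}\ge4H(\theta_i)-8n^2b^{-2}-N.$$
The last two terms are $o(\delta N^2/L)$, which proves the first claim.

For $i\ne l$, every retained observation is farther than $N^{-2/3}$ from the pole in coordinate $i$ or in coordinate $l$. The Cauchy-Schwarz inequality and Lemma 2(a) give
$$|S'_{il}|\le CN^{5/6}\big(\sqrt{D_{ii}}+\sqrt{D_{ll}}\big)\le CN^{-1/6}\sqrt L\,\sqrt{D_{ii}D_{ll}},$$
which proves the second claim. $\square$

## Appendix C Proofs of the main theorems

*Proof of Theorem 1.* By Lemma 4, whp $S(\theta)\succeq c(N^2/L)I_n$ for all $\theta$. Write $\Sigma^{-1}=2I_n+B$ with $B\succeq0$. The value of (4) at $B$, minus its value at $B=0$, is at most
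$$\tfrac N4\operatorname{tr}B-\tfrac12\operatorname{tr}(BS).$$
This is negative unless $B=0$. So the optimal covariance is $\frac12I_n$ for every pole.

It remains to minimize $S_{ii}-J_i$ separately in each coordinate. Since $\log(1+y)\le\sqrt y$,
$$0\le J_i\le\sqrt{NS_{ii}}\le C\sqrt{L/N}\;S_{ii}.$$
Hence $S_{ii}-J_i$ tends to infinity at the observations, and a minimizer exists. It minimizes $S_{ii}$ up to a factor $1+o(1/L)$. Now apply Lemma 3 with $w_i=1$. $\square$

*Proof of Theorem 2.* We work on the events of Lemmas 2 and 4. The functions $w_i$ in (2) are positive and Lipschitz. For fixed $\theta$, (4) is maximized at $\Sigma=S/N$. The pole must then minimize $F$, which we compare with $F_0$:
$$F=\det S\,\prod_ie^{-2J_i/N},\qquad F_0=\prod_iw_i^2S_{ii}.$$

*Step 1: the Jacobian term.* Truncate $-\log\sin^2(d/2)$ at height $3L$. The truncated function has total variation $O(L)$. By Lemma 2(b), its empirical mean is within $N^{-1/4}$ of $-\log w_i$. By Lemma 2(a), the truncation affects at most $CL^3$ observations, each contributing at most $\log(1+S_{ii})$ to $J_i$. Therefore
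$$|J_i/N+\log w_i|\le N^{-1/4}+CL^3N^{-1}\log(1+S_{ii}).\tag{10}$$

*Step 2: a lower bound for $F$.* Write $S=S'+\Delta$, where $\Delta\succeq0$, and put
$$u_i=\frac{\Delta_{ii}}{D_{ii}},\quad U=\sum_iu_i,\quad s_i=\frac{4\pi N^2(\min q_i)^2}L,\quad r_i=\frac{w_i^2D_{ii}}{s_i},\quad\Pi=(1+U)\prod_ir_i.$$
Lemma 4 gives $r_i\ge1-\delta$ and $S\succeq(1-N^{-1/7})(D+\Delta)$. Since $\det(I_n+B)\ge1+\operatorname{tr}B$ for $B\succeq0$, we have $\det(D+\Delta)\ge(1+U)\det D$. Also $1+S_{ii}\le CN^2\Pi$. With (10), this yields
$$F(\theta)\ge\big(1-O(N^{-1/7})\big)\,\Pi^{\,1-CL^3/N}\prod_is_i\qquad\text{for all }\theta.\tag{11}$$
In particular $F\to\infty$ as any $S_{ii}\to\infty$, so a minimizer $\hat\theta$ exists.

*Step 3: comparison.* Let $\theta^0$ minimize $F_0$. Hadamard's inequality, (10) and Lemma 3 give, whp,
$$F(\hat\theta)\le F(\theta^0)\le\big(1+O(N^{-1/4})\big)F_0(\theta^0)\le(1+O(\delta))\prod_is_i.$$
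By (11), $\Pi\le1+O(\delta)$ at $\hat\theta$. Hence $U=O(\delta)$ and $r_i=1+O(\delta)$ there. Consequently
$$\prod_i(1+u_i)\le e^U\le(1+U)\big(1+O(\delta^2)\big).$$
Using (11) once more,
$$F_0(\hat\theta)=\prod_is_ir_i(1+u_i)\le\big(1+O(\delta^2)\big)F(\hat\theta)\le\big(1+O(\delta^2)\big)F_0(\theta^0).$$
Each factor of $F_0$ depends on its own coordinate, and $\delta^2=o(1/L)$. Lemma 3 now gives the antimode law.

Finally, at $\hat\theta$ we have
$$D_{ii}=(1+O(\delta))\,s_i/w_i^2\le(1+O(\delta))\,4\pi N^2p_i(\hat\theta_i)^2/L.$$
Lemma 4 gives the matching lower bound. Since $\|S-D\|=O(\delta N^2/L)$, the formula for $\hat\Sigma=S/N$ follows. $\square$

*Proof of Theorem 3.* For each component write $K=\frac12\Sigma^{-1}$, so that $I_n\preceq K\preceq CI_n$. Let $W_\eta(\alpha)$ be the minimum of $x^TKx$ over the components, each with its own pole. By (1), for every $\gamma\in(0,1)$,
$$-\log f_\eta\ge(1-\gamma)W_\eta-C_\gamma.\tag{12}$$
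Call $\eta$ *standard* if the weights are equal, every $K$ equals $I_n$, and the poles are distinct in each coordinate. For such $\eta$ we have $-\log f_\eta\le W_\eta+C$.

(i) If $m=1$, then $P(W_\eta>u)\ge cu^{-1/2}$ for large $u$. If $m=2\le n$, placing $\alpha_1$ near the first pole and $\alpha_2$ near the second gives $P(W_\eta>u)\ge c/u$. In both cases the divergence is infinite by (12).

Now let $\eta$ be standard. If $W_\eta>u$, each component has a coordinate within $2\sqrt{n/u}$ of its pole. For large $u$ these $m$ coordinates must be distinct. The event is therefore empty if $m>n$, and has probability $O(u^{-m/2})$ otherwise. So the divergence is finite if $m>n$ or $m\ge3$.

Convergence follows from Wald's theorem (van der Vaart (1998), Theorem 5.14). On a compact parameter space, if the criterion is upper semicontinuous, bounded above and has a finite expectation somewhere, its empirical maximizers approach the population maximizers in probability. The criterion $\log f_\eta$ satisfies these conditions.

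(ii) We mark the second component by primes.

*Upper bound.* Fix a standard $\eta$. If $|x|^2>u$, then either some $x_i^2>(1-\gamma)u$, or two coordinates have $x_i^2>\gamma u/n$. The same holds for $x'$. For large $u$ no coordinate is near both of its poles. So on $\{W_\eta>u\}$, the second alternative confines three distinct coordinates to arcs of length $O(u^{-1/2})$. The arc $\{x_i^2>v\}$ has length asymptotic to $4/\sqrt v$. Hence
$$P(W_\eta>u)\le\frac{16\Phi(\theta,\theta')+o(1)}{(1-\gamma)u}+O(u^{-3/2}).$$

Whp no $W_\eta(\alpha^j)$ exceeds $N\sqrt L$. After truncation at this level, their sum has mean at most $(16\Phi+o(1))NL$, because $\gamma$ is arbitrary. Its variance is $O(N^2\sqrt L)$. The poles of standard parameters are dense, so Chebyshev's inequality gives
$$-\frac1{NL}\sum_j\log f_{\hat\eta}(\alpha^j)\le16\min\Phi+o_P(1).\tag{13}$$

*Lower bound.* For general $\eta\in\Theta_2$ put
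$$\Psi(\eta)=16\sum_{i\ne l}\sqrt{K_{ii}K'_{ll}}\;p_{il}(\theta_i,\theta'_l),$$
which lies between two positive constants. Fix $\gamma$, and then a sufficiently small $\beta\in(0,\frac14)$. Write $\tau=u^{-1/2}$. Call $u$ *exceptional* if $\beta\tau\le d(\theta_i,\theta'_i)\le\tau/\beta$ for some $i$. The exceptional set has measure at most $4n\log(1/\beta)$ under $du/u$.

For every sufficiently large nonexceptional $u$, uniformly in $\eta$, we construct a set $B\subset\{W_\eta>u\}$ with
$$P(B)\ge(1-\gamma)^3\,\Psi(\eta)/u.\tag{14}$$

If $d(\theta_i,\theta'_i)<\beta\tau$ for some $i$, take $B=\{d(\alpha_i,\theta_i)<\tau\}$. Then $W_\eta>u$ on $B$ by (3), and $P(B)\ge c\tau$ gives (14).

Otherwise $d(\theta_i,\theta'_i)>\tau/\beta$ for all $i$. For $i\ne l$, let $B_{il}$ be the set where
$$d(\alpha_i,\theta_i)<2(1-\gamma)\sqrt{K_{ii}}\,\tau,\qquad d(\alpha_l,\theta'_l)<2(1-\gamma)\sqrt{K'_{ll}}\,\tau,$$
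and every other coordinate is at least $\tau/\beta$ from both of its poles. On $B_{il}$, only coordinate $i$ is within $\tau/(2\beta)$ of $\theta$, and only coordinate $l$ is that close to $\theta'$. These sets are thus disjoint. By (3) and the triangle inequality, on $B_{il}$
$$\sqrt{x^TKx}\ge\Big(\frac1{1-\gamma}-C\beta\Big)\frac1\tau-C>\frac1\tau,$$
and likewise for the second component. Moreover,
$$P(B_{il})=16(1-\gamma)^2\sqrt{K_{ii}K'_{ll}}\,\big(p_{il}(\theta_i,\theta'_l)+O(\tau)\big)/u.$$
So $B=\bigcup_{i\ne l} B_{il}$ satisfies (14).

All these sets are Boolean combinations of boundedly many sets $\{\alpha:\alpha_k\in\text{arc}\}$, so they form a Vapnik-Chervonenkis class. Let $P_N$ be the empirical measure. The relative deviation inequality for such classes (Anthony & Shawe-Taylor (1993)) gives, whp and simultaneously for all $B$,
$$P_N(B)\ge P(B)-C\sqrt{P(B)L/N}.$$
For $u\le N/L^2$, the right side is $(1-o(1))P(B)$ by (14). Integrate $P_N(W_\eta>u)$ over the nonexceptional $u\in[L,N/L^2]$ and use (12). Since $\gamma$ is arbitrary,
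$$-\frac1{NL}\sum_j\log f_\eta(\alpha^j)\ge\Psi(\eta)-o_P(1)\qquad\text{uniformly on }\Theta_2.\tag{15}$$

By (13) and (15), $\Psi(\hat\eta)\le16\min\Phi+o_P(1)$. Positivity of $p$ gives
$$\Psi(\eta)\ge16\Phi(\theta,\theta')+c\operatorname{tr}(K-I_n)+c\operatorname{tr}(K'-I_n).$$
Both $K-I_n$ and $K'-I_n$ are positive semidefinite. Hence $\hat K,\hat K'\to I_n$ and $\Phi(\hat\theta,\hat\theta')\to\min\Phi$ in probability. The limit of the log-likelihood then follows from (13) and (15). $\square$
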